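\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,paralist,fullpage}
\usepackage{hyperref}

\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\XP}{\textsf{XP}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dtgw}{dtgw}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Approximating the Dynamic Time Warping Distance\\ of Temporal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic temporal graph warping (dtgw) distance compares two temporal graphs by jointly optimizing a mapping of their vertices and an alignment of their layers. Froese, Jain, Niedermeier, and Renken proved that it is \NP-hard to compute. We determine how well it can be approximated.
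For every metric, with degrees as vertex signatures, approximation within $N^{1-\varepsilon}$ is \NP-hard, where $N$ is the input size. This holds even for warping paths of minimum length, which proves a conjecture of Froese et al.
For temporal graphs with equally many vertices and $L$ layers in total, we give an $\alpha$-approximation running in $2^{O(L/\alpha)}\poly(N)$ time, and hence a polynomial-time $O(L/\log L)$-approximation.
Under the Satisfiability Hypothesis, the factor $L/(\log L)^{1+\varepsilon}$ cannot be achieved in polynomial time. Even a factor $o(L/\log L)$ would yield subexponential-time decoding of arbitrary binary linear codes.
\end{abstract}

\section{Introduction}

Two recordings of an evolving network may differ in the names of the vertices and in the speed at which events unfold. A useful distance between such \emph{temporal graphs} should discount both effects. The dtgw-distance of Froese, Jain, Niedermeier, and Renken~\cite{FJNR} does so by minimizing over a vertex mapping and a warping path.

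Either of these two objects can be optimized in polynomial time once the other is fixed. The main theorem of Froese et al.~\cite[Theorem~4.1]{FJNR} states that the joint problem is \NP-hard for every metric when vertices are described by their degrees. This leaves room for good approximation algorithms, and their heuristic was indeed close to optimal on average in their experiments. We show that in the worst case the best achievable factor is almost linear in the number of layers, and we locate it up to lower-order terms.

\paragraph*{Related Work.}
The hardness result of Froese et al.\ also holds for layers of maximum degree one and warping paths in the Sakoe-Chiba band~\cite{SC78} of width one. They further showed that distance zero can be recognized in polynomial time for equally large vertex sets. For lifetimes $T$ and $U$ and paths of length at most $\max(T,U)+\lambda$, they gave a polynomial-time algorithm when both $\lambda$ and $|T-U|$ are constant. They conjectured \NP-hardness for $\lambda=0$ and asked whether the problem is in \XP{} for $\lambda$ alone. We know of no later progress on these questions and of no earlier study of approximation guarantees for the dtgw-distance. Dynamic time warping under geometric transformations has been studied by Vayer et al.~\cite{VTC} and by Bringmann et al.~\cite{BKKMN}.

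Froese et al.\ also derived a lower bound from the Exponential Time Hypothesis. Refutations of that hypothesis were announced in 2026 (see~\cite{MIT,KPSXZ} for discussions), and we do not use it.

Our proofs borrow several ideas. Creating a gap with only linear blow-up by multiplying codewords follows Bitansky et al.~\cite{BHIRW}. The strings that synchronize our layers are the self-matching strings of Haeupler and Shahrasbi~\cite{HS}. Encoding a vector by a matching between cosets is in the spirit of Khot and Naor~\cite{KN}. Our trade-off algorithm uses the classical covering bound for functions of bounded variation (see~\cite{BKP}). We prove the versions of these tools that we need, citing only the construction of algebraic-geometry codes.

\paragraph*{Our Contributions.}
Let $L=T+U$ and let $N$ be the input size. We strengthen \NP-hardness of exact computation to \NP-hardness of approximation within $N^{1-\varepsilon}$ (Theorem~\ref{thm:main}). This holds for unrestricted paths, for shortest paths, and for the band of width one. In the first two cases, one edge per layer suffices (Theorem~\ref{thm:edge}). This proves the conjecture above and answers the question about \XP{} (Corollary~\ref{cor:lambda}).

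On the algorithmic side, for equally large vertex sets and arbitrary signatures and metrics, we obtain an $\alpha$-approximation in $2^{O(L/\alpha)}\poly(N)$ time (Theorem~\ref{thm:alg}). Theorem~\ref{thm:main} shows that this trade-off is essentially optimal under the Satisfiability Hypothesis. In particular, the best factor achievable in polynomial time is then
\[ L/(\log L)^{1+o(1)}. \]
Removing the $o(1)$ requires a different assumption: the threshold is $\Theta(L/\log L)$ if decoding binary linear codes requires exponential time.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation and hypotheses. The lower bounds are proved in Section~\ref{sec:hard} and the upper bounds in Section~\ref{sec:alg}. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$, and $\triangle$ denotes symmetric difference. Logarithms are binary.

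\paragraph*{Temporal Graphs and Warping Paths.}
The input consists of temporal graphs $\Gg$ and $\Hh$, that is, sequences of graphs $G_1,\dots,G_T$ on a vertex set $V$ and $H_1,\dots,H_U$ on a vertex set $W$. These graphs are called \emph{layers}, and the union of the layers is the \emph{underlying graph}. Except in Section~\ref{sec:unequal}, we assume $|V|=|W|=n$. We put $L=T+U$, and $N$ is $n+L$ plus the total number of edges in all layers.

A pair $(i,j)\in[T]\times[U]$ is a \emph{cell} in \emph{row} $i$ and \emph{column} $j$. A \emph{warping path} leads from $(1,1)$ to $(T,U)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. We consider three variants, which differ in the paths that are \emph{admissible}:
\begin{compactitem}
\item the \emph{unrestricted} variant admits all warping paths;
\item the \emph{shortest-path} variant admits those with $\max(T,U)$ cells;
\item the \emph{band} variant has $T=U$ and admits those with $|i-j|\le1$ in every cell.
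\end{compactitem}

\paragraph*{The dtgw-Distance.}
Each vertex $v$ of a layer $G$ has a polynomial-time computable \emph{signature} $f_G(v)$. Signatures are compared by a polynomial-time computable, rational-valued metric $d$. For a bijection $M\colon V\to W$, the cost of a cell is
\[ C_M(i,j)=\sum_{v\in V}d\bigl(f_{G_i}(v),f_{H_j}(M(v))\bigr). \]
The cost of a pair $(M,p)$ is $\sum_{(i,j)\in p}C_M(i,j)$, and $\dtgw(\Gg,\Hh)$ is its minimum over all $M$ and all admissible $p$. For fixed $p$, an optimal $M$ is found in $O(n^2L+n^3)$ operations by solving an assignment problem~\cite[Observation~3.1]{FJNR}.

An \emph{$\alpha$-approximation} outputs a number between $\dtgw(\Gg,\Hh)$ and $\alpha\dtgw(\Gg,\Hh)$. A factor that depends on $L$ or $N$ has to be achieved only when that quantity is sufficiently large.

\paragraph*{Hypotheses.}
The \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH90} states that for no $\delta>0$ can satisfiability of CNF formulas of bit length $s$ be decided in $O(2^{s^{1-\delta}})$ time. The announced algorithms for \textsc{3-SAT} do not contradict it~\cite{MIT,KPSXZ}.

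\textsc{Decoding} asks whether a given system of linear equations over $\F_2$ in $s$ unknowns has a solution of at most a given Hamming weight. It is \NP-complete~\cite{BMT}. We call it \emph{subexponential} if it can be solved in $2^{\delta s}$ time, up to a polynomial factor, for every $\delta>0$. We are not aware of such algorithms.

\section{Computational Hardness}\label{sec:hard}

This section proves our main result.

\begin{theorem}\label{thm:main}
Fix any metric and any of the three variants, and let the signatures be vertex degrees. The following hold for every $\varepsilon>0$, even if $|V|=|W|$ and both underlying graphs are matchings.
\begin{compactenum}[i)]
\item Approximating the dtgw-distance within $N^{1-\varepsilon}$ is \NP-hard.
\item Under SH, there is no polynomial-time $L/(\log L)^{1+\varepsilon}$-approximation.
\item Under SH, for every rational $\beta\in[0,1)$, there is no $L^\beta$-approximation with running time $2^{O(L^{1-\beta-\varepsilon})}\poly(N)$.
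\item Unless \textsc{Decoding} is subexponential, there is no polynomial-time $o(L/\log L)$-approximation.
\end{compactenum}
\end{theorem}

All layers in this section have maximum degree one. Thus only $d(0,1)>0$ matters, and we scale it to $1$. A vertex is \emph{active} in a layer if it has degree one there. It is \emph{mismatched} at $(i,j)$ if its degree in $G_i$ differs from the degree of its image in $H_j$. So $C_M(i,j)$ counts the mismatched vertices.

A \emph{run} is a sequence of consecutive identical layers. We use long runs to make selected comparisons expensive.

\begin{observation}\label{obs:runs}
Split $\Gg$ into runs and $\Hh$ into equally many nonempty blocks of consecutive layers, and designate one layer in each block. Suppose that, for every $t$, run $t$ is at least as long as block $t$. Then some shortest warping path warps run $t$ only to block $t$ and visits each non-designated layer of $\Hh$ exactly once.
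\end{observation}

\begin{proof}
Going through block $t$ in order, assign one row of run $t$ to each non-designated layer and all remaining rows to the designated one. The resulting path has one cell per row.
\end{proof}

\subsection{One Edge per Layer}

We begin with a short reduction that shows how runs produce a gap. Here the underlying graphs are arbitrary, but the layers are as sparse as possible.

\begin{theorem}\label{thm:edge}
For every metric and $\varepsilon>0$, with degrees as signatures, the unrestricted and the shortest-path variant are \NP-hard to approximate within $N^{1-\varepsilon}$ even if every layer has exactly one edge.
\end{theorem}

\begin{proof}
Assume $\varepsilon<1$. We reduce from the problem of deciding whether an $n$-vertex graph $P$ is isomorphic to a subgraph of an $n$-vertex graph $P'$, which contains \textsc{Hamiltonian Cycle}. Let $P$ have $a\ge1$ edges, let $P'$ have $b\ge1$ edges, and put $w=n^{\lceil8/\varepsilon\rceil}$.

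For each edge $e$ of $P$, the temporal graph $\Gg$ has a run of $w$ layers containing only $e$. The temporal graph $\Hh$ has $a$ blocks, each listing the $b$ edges of $P'$ as one-edge layers. Then $N\le n+4aw\le3n^2w$.

Suppose that $M$ embeds $P$ into $P'$. Designate the image of the $t$-th edge of $P$ in block $t$. Observation~\ref{obs:runs} gives a shortest path of cost at most $4ab\le n^4$.

If there is no embedding, then every $M$ maps some edge $e$ to a non-edge. Every cell in the $w$ rows of $e$ then costs at least $2$, so every warping path costs at least $2w$. The two cases are separated since $N^{1-\varepsilon}n^4\le3n^6w^{1-\varepsilon}\le3w/n^2<2w$.
\end{proof}

\begin{corollary}\label{cor:lambda}
For every fixed $\lambda\ge0$, the dtgw-distance over paths of length at most $\max(T,U)+\lambda$ is \NP-hard to approximate within $N^{1-\varepsilon}$. In particular, computing it is not in \XP{} for the parameter $\lambda$ unless $\textsf{P}=\NP$.
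\end{corollary}

Indeed, the proof uses a shortest path in the first case and bounds all paths in the second.

\subsection{Test Systems}

The sharper bounds need a reduction with few runs, many of which are expensive in a no-instance. We obtain it through an intermediate problem.

An instance of \textsc{Affine 3-SAT} of \emph{size} $m$ is a 3-CNF formula with at most $m$ variables and at most $m$ clauses, together with a system of linear equations over $\F_2$ in the same variables. The question is whether some assignment satisfies both. By Gaussian elimination, we may assume that the equations are consistent and that there are at most $m$ of them.

A CNF formula of bit length $s$ reduces to an instance of size $O(s)$ without equations. \textsc{Decoding} with $s$ unknowns also reduces to size $O(s)$: keep the equations, check the weight by a tree of adders with $O(s)$ gates, and describe each gate by clauses.

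A \emph{test system} has $K$ unknowns $x_1,\dots,x_K\in\F_2^D$ and $R\le KD$ tests. Test $t$ consists of a set $J_t\subseteq[K]$ with $|J_t|\le24$, vectors $u_{t,g}\in\F_2^D$ for $g\in J_t$, and a nonempty set $S_t\subseteq\{0,1\}^{J_t}$. An assignment \emph{passes} test $t$ if
\[ \bigl(\langle u_{t,g},x_g\rangle\bigr)_{g\in J_t}\in S_t. \]
The system is \emph{satisfiable} if some assignment passes all tests. It is \emph{far} if every assignment fails at least $R/K$ tests. In the lemmas below, all hidden constants are absolute.

\begin{lemma}\label{lem:tests}
Given an instance of \textsc{Affine 3-SAT} of size $m$ and $k\in[m]$, one can compute in polynomial time a test system with $K=343k^2$, $D=O(m/k)$, and $R=O(km)$. It is satisfiable for a yes-instance and far for a no-instance.
\end{lemma}

\begin{proof}
We use the one-point codes of the Garcia-Stichtenoth tower over $\F=\F_{64}$~\cite{GS}. Level $h\ge1$ of the tower has genus at most $8^h$ and $\ell=7\cdot8^h$ evaluation places. It yields linear codes $\Cc(r)\subseteq\F^\ell$, for $0\le r<\ell$, with the following properties:
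\begin{compactitem}
\item $\Cc(r)$ has dimension at least $r+1-8^h$ and minimum distance at least $\ell-r$;
\item if $r+r'<\ell$, then coordinatewise products of words of $\Cc(r)$ and $\Cc(r')$ lie in $\Cc(r+r')$;
\item generator matrices are computable in $\poly(\ell)$ time~\cite{SAKSD}.
\end{compactitem}
Take the least $h\ge1$ with $8^h\ge m$, so that $\ell\le56m$. Put $\Cc=\Cc(2\cdot8^h)$ and $\Cc'=\Cc(6\cdot8^h)$. Then $\Cc'$ has distance at least $\ell/7$. Since $\dim\Cc\ge m$, we can order the coordinates so that $\Cc$ projects onto $\F^m$ in the first $m$ of them.

\emph{Encoding the formula.}
By repeating clauses and literals, assume that there are exactly $m$ clauses with three literals each. For an assignment $\xi$, let $\varphi_{j,a}(\xi)\in\F_2\subseteq\F$ be $0$ if literal $a$ of clause $j$ is true, and $1$ otherwise. This is an affine function of $\xi$. Let $X$ consist of all $(y^1,y^2,y^3,z)\in\Cc\times\Cc\times\Cc\times\Cc'$ for which some solution $\xi$ of the linear equations satisfies
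\[ y^a_j=\varphi_{j,a}(\xi)\quad\text{and}\quad z_j=0\qquad(j\in[m],\ a\in[3]). \]
This is a nonempty affine space over $\F_2$, computable by Gaussian elimination. View its elements as words of $\ell$ symbols $(y^1_j,y^2_j,y^3_j,z_j)\in\F^4\cong\F_2^{24}$. Call a symbol \emph{good} if $y^1_jy^2_jy^3_j=z_j$.

If $\xi$ solves the instance, extend the values $\varphi_{j,a}(\xi)$ to words $y^a\in\Cc$ and set $z=y^1y^2y^3$. This gives a word of $X$ with only good symbols. Conversely, suppose that a word of $X$ has fewer than $\ell/7$ bad symbols. Then the words $z$ and $y^1y^2y^3$ of $\Cc'$ coincide. Their first $m$ coordinates vanish, so the corresponding $\xi$ satisfies every clause.

\emph{Splitting the space.}
Let $D=\lceil24\ell/k\rceil$. Split a basis of the direction space of $X$ into $k$ groups of at most $D$ vectors. This gives a word $o$ and linear maps $E_g$ with
\[ X=\{o+E_1x_1+\dots+E_kx_k: x_1,\dots,x_k\in\F_2^D\}. \]
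The first $k$ unknowns are $x_1,\dots,x_k$. For each $g\in\{0,\dots,k\}$ and $a\in[24]$, introduce $k$ further unknowns and name $\ell$ of their coordinates $q_{g,a,1},\dots,q_{g,a,\ell}$. These will hold partial sums. So far there are at most $49k^2$ unknowns, and we add unused ones to reach $K=343k^2$.

Let the subscript $a,j$ select bit $a$ of symbol $j$. For each position $j\in[\ell]$, the tests are
\begin{compactitem}
\item $q_{0,a,j}=o_{a,j}$, for each $a\in[24]$;
\item $q_{g,a,j}=q_{g-1,a,j}+(E_gx_g)_{a,j}$, for each $g\in[k]$ and $a\in[24]$;
\item the symbol $(q_{k,a,j})_{a\in[24]}$ is good.
\end{compactitem}
Each test reads one linear form from each of at most $24$ distinct unknowns. Moreover, $R=(24k+25)\ell\le49k\ell\le KD$.

A word with only good symbols, together with its partial sums, passes all tests. If an assignment passes all tests of position $j$, then symbol $j$ of $o+\sum_{g\le k}E_gx_g$ is good. In a no-instance, every assignment therefore fails at least $\ell/7\ge R/K$ tests.
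\end{proof}

\subsection{From Test Systems to Temporal Graphs}

We have to keep the warping path from comparing layers of different tests. A \emph{repetition} of length $r$ in a string $\sigma$ consists of positions $i_1<\dots<i_r$ and $j_1<\dots<j_r$ with $i_a<j_a$ and $\sigma_{i_a}=\sigma_{j_a}$ for all $a$. Strings without long repetitions were studied by Haeupler and Shahrasbi~\cite{HS}. We include a construction because our error parameter is not constant.

\begin{lemma}\label{lem:sync}
Let $R$ and $1/\gamma$ be positive integers and $Q=18/\gamma^2$. In $\poly(R,1/\gamma)$ time one can find $\sigma\in[Q]^R$ in which adjacent letters differ and every repetition has length less than $\gamma R$.
\end{lemma}

\begin{proof}
Let $r=\lceil\gamma R\rceil$ and $Q_0=9/\gamma^2$, and draw a string uniformly from $[Q_0]^R$. There are at most $\binom Rr^2\le(e/\gamma)^{2r}<Q_0^r$ choices of positions for a repetition of length $r$.

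Condition on the first $u$ letters and reveal the others from left to right. A given choice is then a repetition with probability $\prod_a\omega(i_a,j_a)$. Here $\omega(i,j)=1/Q_0$ for $j>u$, and $\omega(i,j)$ is the indicator of $\sigma_i=\sigma_j$ for $j\le u$. For $u=0$, the expected number of repetitions of length $r$ is thus less than one.

The sum of these products is computable by dynamic programming over $(a,i_a,j_a)$. Hence we can fix the letters one by one without increasing the conditional expectation. The resulting string has no repetition of length $r$. Finally, pair each letter with the parity of its position, which creates no new repetition.
\end{proof}

\begin{lemma}\label{lem:graphs}
Fix one of the three variants. Given a test system and an integer $w\ge2^{24}$, one can construct in $\poly(K,2^D,w)$ time a number $\theta>0$ and temporal graphs $\Gg,\Hh$, whose underlying graphs are matchings, with
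\[ n\le K^5\,2^{O(D)}\qquad\text{and}\qquad w\le L=O(KRw), \]
such that
\begin{compactenum}[(a)]
\item if the system is satisfiable, then $\dtgw(\Gg,\Hh)\le\theta$;
\item if the system is far, then $\dtgw(\Gg,\Hh)=\Omega(\theta w/K^3)$.
\end{compactenum}
\end{lemma}

\begin{proof}[Proof for the unrestricted and the shortest-path variant]
We represent the unknown $x_g$ by a copy of $\F_2^D$, which the vertex mapping should translate by $x_g$. For each test, the warping path selects an accepted outcome.

Let $\nu=2^{D+1}$ and $\gamma=1/(6K^2)$, and take $Q$ and $\sigma$ from Lemma~\ref{lem:sync}. Both temporal graphs have vertex set $P_1\cup\dots\cup P_K\cup Z$. Here $P_g=\{g\}\times\F_2^D\times\{0,1\}$, and $Z$ is an ordered set of $(Q+K+1)(K+1)\nu$ further vertices. Let $Z_\tau$ be the first $\tau(K+1)\nu$ of them. Fix the perfect matching that joins $(g,z,0)$ to $(g,z,1)$ and pairs up consecutive vertices of $Z$.

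For $\tau\in[Q+K+1]$ and a union $A\subseteq\bigcup_gP_g$ of matched pairs, let $[\tau,A]$ be the layer formed by the matching edges inside $Z_\tau\cup A$. We call $\tau$ its \emph{tag}. Since $|A|\le K\nu$, comparing the numbers of active vertices shows:
\begin{equation}\label{eq:tag}
\text{a cell whose two layers have different tags costs at least $\nu$, for every $M$.}
\end{equation}
Define \emph{anchors} $I_g=[Q+g,P_g]$ for $g\in[K]$ and $I_{K+1}=[Q+K+1,\emptyset]$. For $t\in[R]$ and $s\in S_t$, define
\begin{align*}
A_t&=\bigl[\sigma_t,\{(g,z,e):g\in J_t,\ \langle u_{t,g},z\rangle=0\}\bigr],\\
B_{t,s}&=\bigl[\sigma_t,\{(g,z,e):g\in J_t,\ \langle u_{t,g},z\rangle=s_g\}\bigr].
\end{align*}
The temporal graph $\Gg$ consists of runs of $I_1,\dots,I_{K+1}$, each of length $Rw$, followed by runs of $A_1,\dots,A_R$, each of length $w$. The temporal graph $\Hh$ consists of one copy of each of $I_1,\dots,I_{K+1}$, followed by blocks $1,\dots,R$. Block $t$ lists the layers $B_{t,s}$ for $s\in S_t$. We have $U\le T=(K+2)Rw$ and $n=O(K^5\nu)$. Put $\theta=2^{24}K\nu R$.

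\medskip
(a): Let $x$ pass all tests. Let $M$ fix $Z$ pointwise and map $(g,z,e)$ to $(g,z+x_g,e)$. Then $M$ maps each anchor to itself, and it maps $A_t$ to $B_{t,s}$, where $s$ is the outcome of test $t$ on $x$. Designate these layers in Observation~\ref{obs:runs}, treating each anchor of $\Hh$ as a block. The resulting shortest path has at most $2^{24}R$ cells of nonzero cost. In each of them the tags agree, so the cost is at most $K\nu$.

\medskip
(b): We show that every pair $(M,p)$ with $p$ unrestricted costs at least $\gamma\nu Rw=\Omega(\theta w/K^3)$. Suppose that some pair costs less.

\emph{Most vertices stay in their part.}
Among the cells of $p$ in the $Rw$ rows of an anchor, one costs less than $\gamma\nu$. By~\eqref{eq:tag}, its column holds the same anchor. Hence, for all $g\in[K]$,
\[ |M(Z)\triangle Z|<\gamma\nu\qquad\text{and}\qquad|M(Z_{Q+g}\cup P_g)\triangle(Z_{Q+g}\cup P_g)|<\gamma\nu. \]
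Let $v\in P_g$ with $M(v)\notin P_g$. Then $M(v)$ lies in the first difference if $M(v)\in Z$, and in the second otherwise. So at least $(1-2\gamma)\nu\ge\nu/2$ vertices of $P_g$ are mapped into $P_g$.

\emph{Most runs meet their own block.}
For each $t$, choose a cheapest cell $c_t$ of $p$ in the rows of run $A_t$. The columns of $c_1,\dots,c_R$ are nondecreasing, and
\begin{equation}\label{eq:cheap}
\sum_{t\in[R]}C_M(c_t)<\gamma\nu R.
\end{equation}
Call $t$ \emph{tagged} if the column of $c_t$ has tag $\sigma_t$. That column then lies in a block $\pi(t)$ with $\sigma_{\pi(t)}=\sigma_t$. By~\eqref{eq:tag} and~\eqref{eq:cheap}, fewer than $\gamma R$ indices are untagged. Discard them and their immediate predecessors.

If $t<t'$ both remain, then $t+1$ is tagged, and $\sigma_t\ne\sigma_{t+1}$ gives $\pi(t)<\pi(t+1)\le\pi(t')$. So $\pi$ is strictly increasing on the remaining indices. The remaining pairs $(t,\pi(t))$ with $t<\pi(t)$ therefore form a repetition, and so do the remaining pairs $(\pi(t),t)$ with $\pi(t)<t$. By Lemma~\ref{lem:sync}, with fewer than $4\gamma R$ exceptions in total, $c_t$ compares $A_t$ with a layer $B_{t,s(t)}$ for some $s(t)\in S_t$.

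\emph{Reading off an assignment.}
By~\eqref{eq:cheap} and averaging, each $P_g$ contains a vertex $(g,z_g,e)$ that is mapped to some $(g,z'_g,e')$ and is mismatched at fewer than $2\gamma R$ of the cells $c_t$. Set $x_g=z_g+z'_g$.

Let $t$ be non-exceptional, and suppose that none of these $K$ vertices is mismatched at $c_t$. For $g\in J_t$, we then have $\langle u_{t,g},z_g\rangle=0$ if and only if $\langle u_{t,g},z'_g\rangle=s(t)_g$. Thus $\langle u_{t,g},x_g\rangle=s(t)_g$, and $x$ passes test $t$. So $x$ fails fewer than $(4+2K)\gamma R\le R/K$ tests, and the system is not far.
\end{proof}

Within the band, long runs of $\Gg$ cannot be contracted. We use periodic sequences instead, and the path selects an offset $-1$, $0$, or $1$ for each of them.

\begin{proof}[Proof of Lemma~\ref{lem:graphs} for the band variant]
Let $\rho=2^{25}$. Test $t$ gets a \emph{slot} $(t,g)$ for each $g\in J_t$ and two slots $(t,s,+)$ and $(t,s,-)$ for each $s\in S_t$. These are at most $b=24+2^{25}$ slots. A vector $y$ over $\mathbb Z_\rho$, indexed by slots, is \emph{legal for $t$} if
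\[ y_{t,s,+}-y_{t,s,-}=1\ \ (s\in S_t),\qquad\sum_{s\in S_t}y_{t,s,+}=1,\qquad y_{t,g}=\sum_{s\in S_t}s_g\,y_{t,s,+}\ \ (g\in J_t). \]
Suppose that all entries on the slots of $t$ lie in $\{-1,0,1\}$. The first equations force $y_{t,s,+}\in\{0,1\}$. The second forces exactly one of these entries to be $1$, and the last ones give $(y_{t,g})_{g\in J_t}\in S_t$. Conversely, every element of $S_t$ arises from such a vector.

Partition the tests into $K$ possibly empty groups of at most $D$ tests. Let $Y_h$ be the set of vectors on the slots of group $h$ that are legal for all its tests. It is a coset of a group $\Gamma_h$ whose order divides $\rho^{bD}$. Both sets can be listed in $2^{O(D)}$ time.

Put $\nu=2\rho^{bD}$. Each temporal graph has $2K$ \emph{parts} $P_1,\dots,P_K,P'_1,\dots,P'_K$, each consisting of $\nu/2$ disjoint edges. Label the edges as follows, using all labels of a part equally often.
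\begin{compactitem}
\item In both temporal graphs, $P_g$ is labeled by $\F_2^D$.
\item The part $P'_h$ is labeled by $\Gamma_h$ in $\Gg$ and by $Y_h$ in $\Hh$.
\end{compactitem}
Vertices inherit the label of their edge.

The layers come in \emph{stretches}, defined by the same rules and placed in the same order in $\Gg$ and $\Hh$. Each part has an anchor stretch of $Rw+2$ layers containing exactly its edges. Each slot $r$, belonging to a test $t$ in group $h$, has a stretch with layers numbered $0,\dots,\rho w+1$. Its layer $i$ contains
\begin{compactitem}
\item the edges of $P'_h$ whose label $y$ satisfies $y_r\equiv i\pmod\rho$, and
\item if $r=(t,g)$, the edges of $P_g$ whose label $z$ satisfies $\langle u_{t,g},z\rangle\equiv i\pmod2$.
\end{compactitem}
Thus $n=2K\nu$ and $w\le T=U=O(KRw)$. Put $\theta=2bRn$.

\medskip
(a): Let $x$ pass all tests. Choose a vector $y$ with entries in $\{-1,0,1\}$ that is legal for all tests and has $y_{t,g}=\langle u_{t,g},x_g\rangle\in\{0,1\}$. Let $M$ preserve the parts, add $x_g$ to the labels in $P_g$, and add the restriction of $y$ to group $h$ to the labels in $P'_h$.

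Traverse the anchor stretches diagonally at no cost. In the stretch of slot $r$, every cell $(i,i+y_r)$ has cost zero. Follow these cells, adding the first and last diagonal cell of the stretch if $y_r\ne0$. This path lies in the band and has at most $2bR$ cells of nonzero cost.

\medskip
(b): Let $\gamma=1/(4K^2)$. Suppose that $(M,p)$, with $p$ in the band, costs less than $\gamma\nu Rw=\Omega(\theta w/K^3)$. A row that is neither first nor last in its stretch is warped only to columns of the same stretch. The anchor stretches therefore give $|M(P)\triangle P|<\gamma\nu$ for every part $P$. So at least $\nu/2$ vertices of $P$ are mapped into $P$.

In each slot stretch, divide rows $1,\dots,\rho w$ into $w$ windows of $\rho$ consecutive rows. Select a window in which $p$ has the least cost. The cells of $p$ in the selected windows cost less than $\gamma\nu R$ in total. Hence each part has a \emph{representative} that is mapped within the part and is mismatched at fewer than $2\gamma R$ of these cells. Call a test \emph{clean} if no representative is mismatched at a cell of $p$ in the selected windows of its slots. Fewer than $4K\gamma R=R/K$ tests are not clean.

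For each representative, subtract its label from the label of its image. This gives $x_g\in\F_2^D$ for $P_g$ and $y^h\in Y_h$ for $P'_h$.

Let $r$ be a slot of a clean test $t$ in group $h$. The representative of $P'_h$ is active in some row $i$ of the selected window of $r$. Take a cell $(i,j)\in p$, numbered within the stretch. The image of the representative is active in column $j$, so
\[ y^h_r\equiv j-i\pmod\rho,\qquad\text{where } j-i\in\{-1,0,1\}. \]
If $r=(t,g)$, then the representative of $P_g$ is not mismatched at this cell either, and hence
\[ \langle u_{t,g},x_g\rangle\equiv j-i\equiv y^h_{t,g}\pmod2. \]
The first congruence holds for all slots of $t$, so legality gives $(y^h_{t,g})_{g\in J_t}\in S_t$. By the second, $x$ passes $t$. Thus $x$ passes all clean tests, and the system is not far.
\end{proof}

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
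By Lemmas~\ref{lem:tests} and~\ref{lem:graphs}, there is an integer constant $c\ge2^{24}$ with the following property. Given an instance of \textsc{Affine 3-SAT} of size $m$ and integers $k\in[m]$ and $w\ge c$, we can construct $\Gg$, $\Hh$, and $\theta>0$ in $\poly(m,2^{m/k},w)$ time, with
\[ w\le L\le ck^3mw\qquad\text{and}\qquad N\le(m2^{m/k})^c\,w. \]
The distance is at most $\theta$ for a yes-instance and greater than $\theta w/(ck^6)$ for a no-instance. So an $\alpha$-approximation decides the instance whenever
\begin{equation}\label{eq:gap}
\alpha\le\frac{w}{ck^6}.
\end{equation}
We may assume that $m$ is large and that $\varepsilon<1$ is rational. Put $\delta=\varepsilon/13$.

i) Take $k=m$ and $w=(cm^6(2m)^c)^{\lceil1/\varepsilon\rceil}$. The reduction takes polynomial time, and $N^{1-\varepsilon}\le(2m)^cw^{1-\varepsilon}\le w/(cm^6)$.

ii) Take $k=\lceil m^\delta\rceil$ and $w=2^{\lceil m/k\rceil}$. Since $\log L\ge m/k$,
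\[ \frac{L}{(\log L)^{1+\varepsilon}}\le\frac{ck^3mw}{(m/k)^{1+\varepsilon}}\le\frac{ck^5w}{m^\varepsilon}. \]
This satisfies~\eqref{eq:gap} because $c^2k^{11}\le m^\varepsilon$ for large $m$. The instance would be decided in $2^{O(m^{1-\delta})}$ time, contradicting SH.

iii) We may assume $\varepsilon<1-\beta$. Take $k=\lceil m^\delta\rceil$ and $w=\lceil(c^2k^9m^\beta)^{1/(1-\beta)}\rceil$. Then $L^\beta\le ck^3m^\beta w^\beta\le w/(ck^6)$. Moreover, $L=O(m^{(1+12\delta)/(1-\beta)})$, so
\[ L^{1-\beta-\varepsilon}=O\bigl(m^{(1+12\delta)(1-\varepsilon)}\bigr)=O(m^{1-\delta}). \]
The total running time would again be $2^{O(m^{1-\delta})}$.

iv) Fix any constant $k$ and take $w=2^{\lceil m/k\rceil}$. Then $L/\log L\le ck^4w$, so a factor $o(L/\log L)$ satisfies~\eqref{eq:gap} for all large $m$. We would solve \textsc{Affine 3-SAT} in $2^{O(m/k)}\poly(m)$ time, where the constant in the exponent does not depend on $k$. As $k$ is arbitrary, \textsc{Decoding} would be subexponential.
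\end{proof}

\section{Algorithms}\label{sec:alg}

We now match the lower bounds. Signatures and metric are arbitrary, and the results apply to all three variants. Our approach is to find a good warping path without knowing the vertex mapping.

\subsection{Aligning by Arc Length}

Define the amount of change up to a given layer by
\[ a_i=\sum_{k<i}\sum_{v\in V}d\bigl(f_{G_k}(v),f_{G_{k+1}}(v)\bigr),\qquad b_j=\sum_{k<j}\sum_{v\in W}d\bigl(f_{H_k}(v),f_{H_{k+1}}(v)\bigr). \]
The \emph{lag} of a cell is $h(i,j)=a_i-b_j$, and its \emph{level} is $i+j$. Neither depends on a vertex mapping.

\begin{lemma}\label{lem:lag}
Let $M$ be a vertex mapping and let $c,c'$ be cells.
\begin{compactenum}[i)]
\item If $c'$ directly follows $c$ on a warping path, then $|h(c')-h(c)|\le C_M(c)+C_M(c')$.
\item If the levels of $c$ and $c'$ differ by at most one, then $C_M(c)\le C_M(c')+|h(c)-h(c')|$.
\end{compactenum}
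\end{lemma}

\begin{proof}
Let $x_i=(f_{G_i}(v))_{v\in V}$ and $y_j=(f_{H_j}(M(v)))_{v\in V}$, and let $\varrho$ be the metric that sums $d$ over the coordinates. Then $C_M(i,j)=\varrho(x_i,y_j)$. Also $a_{i+1}-a_i=\varrho(x_i,x_{i+1})$ and, as $M$ is a bijection, $b_{j+1}-b_j=\varrho(y_j,y_{j+1})$. Write $c=(i,j)$ and $c'=(i',j')$.

i) By the triangle inequality,
\[ |h(c')-h(c)|=|\varrho(x_i,x_{i'})-\varrho(y_j,y_{j'})|\le\varrho(x_i,y_j)+\varrho(x_{i'},y_{j'}). \]

ii) The assumption implies $(i-i')(j-j')\le0$. Since $a$ and $b$ are nondecreasing,
\[ |h(c)-h(c')|=|a_i-a_{i'}|+|b_j-b_{j'}|\ge\varrho(x_i,x_{i'})+\varrho(y_j,y_{j'})\ge C_M(c)-C_M(c').\qedhere \]
\end{proof}

Fix an optimal pair $(M^*,p^*)$ and denote its cost by $\OPT$. For $t\in\{2,\dots,L\}$, let $c_t$ be the last cell of $p^*$ of level at most $t$. Its level is $t$ or $t-1$, so each cell occurs as $c_t$ at most twice. Put $\eta(t)=h(c_t)$. By Lemma~\ref{lem:lag}~i),
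\begin{equation}\label{eq:var}
\eta(2)=0\qquad\text{and}\qquad\sum_{t=2}^{L-1}|\eta(t+1)-\eta(t)|\le2\,\OPT.
\end{equation}
Any estimate of $\eta$ can be turned into a solution.

\begin{lemma}\label{lem:round}
Given $g\colon\{2,\dots,L\}\to\mathbb Q$, one can compute an admissible solution of cost at most $2\,\OPT+2\|g-\eta\|_1$ in $O(TU+n^2L+n^3)$ operations.
\end{lemma}

\begin{proof}
Compute an admissible path $p$ minimizing $\Phi(p)=\sum_{(i,j)\in p}|h(i,j)-g(i+j)|$ by dynamic programming over the cells. In the band variant, omit the cells outside the band. In the shortest-path variant, allow only steps that advance the longer temporal graph (say $\Gg$, if $T=U$). Then compute an optimal vertex mapping for $p$.

A warping path has at most one cell of each level, so $\Phi(p)\le\Phi(p^*)\le\|g-\eta\|_1$. By Lemma~\ref{lem:lag}~ii), the cost of the output is at most
\begin{align*}
\sum_{(i,j)\in p}C_{M^*}(i,j)&\le\sum_{(i,j)\in p}\bigl(C_{M^*}(c_{i+j})+|h(i,j)-\eta(i+j)|\bigr)\\
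&\le2\,\OPT+\Phi(p)+\|g-\eta\|_1.\qedhere
\end{align*}
\end{proof}

By~\eqref{eq:var}, we have $\|\eta\|_1\le2(L-1)\OPT$. The choice $g=0$ thus gives a first guarantee.

\begin{corollary}\label{cor:4L}
A solution of cost at most $4L\cdot\OPT$ can be computed in $O(TU+n^2L+n^3)$ operations.
\end{corollary}

\subsection{Trading Time for Accuracy}

Since $\eta$ has small total variation, a short list of step functions contains a good estimate of it.

\begin{theorem}\label{thm:alg}
Let $|V|=|W|$. For all signatures and metrics, each of the three variants, and every $\alpha\ge1$, an admissible solution of cost at most $\alpha\cdot\dtgw(\Gg,\Hh)$ can be computed in $2^{O(L/\alpha)}\poly(N)$ time.
\end{theorem}

\begin{proof}
If $\alpha<10$, try all of the at most $3^L$ admissible paths. If $\alpha\ge4L$, use Corollary~\ref{cor:4L}. Otherwise, let $s=\lfloor\alpha/10\rfloor$. Partition $\{2,\dots,L\}$ into $r=\lceil(L-1)/s\rceil\le20L/\alpha+1$ intervals of length at most $s$, starting at $t_1<\dots<t_r$.

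Let $Z$ be the cost found by Corollary~\ref{cor:4L}. If $Z=0$, we are done. Otherwise, one of the numbers $\Delta=Z/2^e$, for integers $0\le e\le\lceil\log(4L)\rceil$, satisfies $\OPT\le\Delta\le2\,\OPT$. For each of these numbers, enumerate all integer sequences $z_1,\dots,z_r$ with
\[ z_1=0\qquad\text{and}\qquad\sum_{k<r}|z_{k+1}-z_k|\le3r. \]
Counting signs and absolute values of the differences shows that there are at most $2^r\binom{4r}{r}\le32^r$ such sequences. For each of them, apply Lemma~\ref{lem:round} to the function $g$ that equals $z_k\Delta/r$ on interval $k$. Return the cheapest solution found. The running time is as claimed.

For the guarantee, take the right value of $\Delta$ and set $z_k=\lfloor r\eta(t_k)/\Delta\rfloor$. By~\eqref{eq:var}, we have $z_1=0$ and $\sum_{k<r}|z_{k+1}-z_k|\le2r\,\OPT/\Delta+r\le3r$. So this sequence is enumerated. On interval $k$, the error $|g-\eta|$ is at most $\Delta/r$ plus the variation of $\eta$ within that interval. Hence
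\[ \|g-\eta\|_1\le s(\Delta+2\,\OPT)\le4s\,\OPT. \]
By Lemma~\ref{lem:round}, the output costs at most $(2+8s)\OPT\le\alpha\,\OPT$.
\end{proof}

\begin{corollary}
For every constant $\gamma>0$, the dtgw-distance of temporal graphs with equally many vertices has a polynomial-time $\max\{1,\gamma L/\log L\}$-approximation.
\end{corollary}

\subsection{Unequal Numbers of Vertices}\label{sec:unequal}

If $|V|<|W|$, then Froese et al.\ let $M$ be an injection and charge a deletion cost for every unmapped vertex in every cell. Suppose that this cost is the distance from the vertex's signature to a fixed signature $o$, such as degree zero. Adding $|W|-|V|$ vertices of constant signature $o$ to $\Gg$ then preserves the distance, so Theorem~\ref{thm:alg} applies. Some assumption on deletion costs is necessary.

\begin{proposition}
For every metric, with degrees as signatures and deletion cost zero, deciding whether $\dtgw(\Gg,\Hh)=0$ in the unrestricted variant is \NP-hard. Hence no approximation factor is achievable in polynomial time unless $\textsf{P}=\NP$.
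\end{proposition}

\begin{proof}
For a graph $P$ on the vertex set $[q]$, take pairwise disjoint edges $e_f$, one for each edge $f$ of $P$. Let the layer $X_u$ consist of the $e_f$ with $u\in f$, and form the temporal graph $(\emptyset,X_1,\emptyset,X_2,\dots,\emptyset,X_q,\emptyset)$. Given a \textsc{Clique} instance $(P,k)$ with $k\ge3$ and at least $\binom k2$ edges, build $\Gg$ in this way from the complete graph on $[k]$, and $\Hh$ from $P$.

If $u_1<\dots<u_k$ form a clique, map $e_{\{a,b\}}$ onto $e_{\{u_a,u_b\}}$. Warp $X_a$ to $X_{u_a}$, and warp the empty layers of $\Gg$ to the remaining layers of $\Hh$ in order. No mapped vertex is active in those remaining layers, so the cost is zero.

Conversely, in a solution of cost zero, each $X_a$ is warped to some $X_{u_a}$. The $u_a$ are distinct because the $X_a$ have distinct sets of active vertices. The image of an endpoint of $e_{\{a,b\}}$ is active in both $X_{u_a}$ and $X_{u_b}$. So $\{u_a,u_b\}$ is an edge of $P$ for all $a\ne b$.
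\end{proof}

\section{Conclusion}\label{sec:concl}

For equally large vertex sets, the dtgw-distance can be approximated within $O(L/\log L)$ in polynomial time, and our lower bounds leave almost no room for improvement. Restricting the warping path to minimum length or to the band of width one does not help. The solution of Corollary~\ref{cor:4L} can also initialize the alternating heuristic of Froese et al., which then inherits its guarantee. We have not evaluated this initialization experimentally.

Two questions remain. Our exclusion of the factor $o(L/\log L)$ relies on the exponential hardness of \textsc{Decoding}. Does it also follow from $\textsf{FPT}\ne\textsf{W}[1]$? Moreover, the distances in our instances with equally many vertices are unbounded. For such inputs with degree signatures, is the problem fixed-parameter tractable with respect to the distance?

\end{document}
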